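# Length of Transformation Sequences From Linear Constraints to Admissible-marking Sets of Pure Petri Nets

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wang, You, Zhou and Seatzu compute the admissible-marking set of a linear constraint by transforming it via one uncontrollable transition at a time. This work asks how many such steps are needed. Fix a Petri net whose uncontrollable transitions have no self-loops, and fix the nonnegative weights of a linear constraint or of a disjunction of constraints. Let $\ell(k)$ be the length of a shortest transformation sequence that yields the admissible-marking set for all right-hand sides below $k$. First, $\ell(k)$ is shown to be bounded, of order $\log k$, or between two positive powers of $k$, and it is decidable which case holds. Second, $\ell$ is bounded exactly when the state equation is exact up to scaling, and this property is coNP-complete. Third, among these nets, those in which every order of transformation takes boundedly many steps on all such constraints are characterized by their chordless circuits. Finally, examples realize the orders $\log k$ and $k^{1/j}$ for every integer $j\ge1$. A net with self-loops realizes $\log^2k$, so the classification fails if self-loops are allowed.

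## Glossary of Symbols

| | |
|---|---|
| $T$ | the set of uncontrollable transitions |
| $C$, $\lvert C\rvert$ | their incidence matrix and its entrywise absolute value |
| $d$, $w$ | the number of places and a positive integer bound on the arc weights |
| $\vec\rho$ | the vector that counts each transition in a sequence $\rho$ |
| $\lVert\cdot\rVert$ | the maximum norm |
| $Q_\sigma$ | the result of transforming a marking set $Q$ via a sequence $\sigma$ |
| $W$, $v$ | the weight matrix and the threshold vector of a specification |
| $\mathcal L_v$, $\mathcal A_v$ | its legal-marking set and its admissible-marking set |
| $\mathcal F$, $\mathcal K$ | the set $\{(m,v)\mid m\notin\mathcal A_v\}$ and its state-equation relaxation |
| $\ell(k)$, $\beta(k)$ | the transformation length and the worst-case number of blocks |

## I. INTRODUCTION

A SUPERVISOR cannot disable an uncontrollable transition. To enforce a linear constraint on a Petri net, it must therefore keep the net among the admissible markings, from which no uncontrollable firing sequence violates the constraint. Constraint transformation tries to describe these markings without enumerating a state space.

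Moody and Antsaklis [2] replace the constraint by a stronger one whose left-hand side cannot increase uncontrollably. Their method uses only linear algebra, but it may lose admissible markings. Exact methods exist for subclasses of uncontrollable subnets, such as the backward-conflict-free ones treated in [3] and the weighted synchronization-free ones treated in [4].

Wang *et al.* [1] consider ordinary nets of any structure. Their elementary step removes the markings that can leave the current set by repeated firing of one transition, and their Algorithm 1 repeats this step until nothing changes. They also give two priority rules that keep the resulting expressions simple. No bound on the number of steps is given. Most of their examples use each transition once, but the example of their Fig. 11 returns to the same transitions.

This raises the question studied here. *How long must a transformation sequence be as the right-hand side of the constraint grows, and when does one sequence serve all right-hand sides?* The transformed constraint must be correct at every marking, so this is a worst-case question over all initial markings.

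The closest results come from verification. Rackoff's bound on covering sequences [5], applied to backward iteration by Bozzelli and Ganty [6], gives a polynomial upper bound for a fixed net. Raskin, Weil-Kennedy and Esparza [7] study the *accelerated length* of a firing sequence, in which consecutive firings of one transition count once. They bound it by a constant for each immediate observation net, and by a polynomial in the target for the branching variant. Konnov, Veith and Widder [8] prove a constant bound of this kind for threshold automata. These results are upper bounds, and they do not determine which growth rates are possible.

Consider nets whose uncontrollable transitions have no self-loops, and constraints with nonnegative weights. The contributions are as follows:

1) The transformation length is bounded, of order $\log k$, or between two positive powers of $k$ (Theorem 3);

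2) It is bounded exactly when the state equation is exact up to scaling (Theorem 2). For one constraint, this means that the constraints of [2], taken together, lose no admissible marking on a sublattice (Corollary 1);

3) Recognizing the first case is coNP-complete, and recognizing the third is decidable and EXPSPACE-hard (Theorems 4 and 5); and

4) A condition on chordless circuits characterizes the nets in which all orders of transformation take boundedly many steps on all such constraints (Theorem 6).

Section II fixes the notation. Section III relates transformation sequences to firing sequences and decomposes the latter. Section IV proves the main results. Section V gives examples, including one where self-loops break the classification. Section VI concludes.

## II. PRELIMINARIES

Controllable transitions do not affect admissibility and are deleted. A net $N$ thus has places $P$, uncontrollable transitions $T\neq\varnothing$, and matrices $Pre,Post\in\mathbb N^{P\times T}$, with $C=Post-Pre$. It is *ordinary* if all arc weights are 1. It is *pure* if no place is both an input and an output of one transition. A transition with input multiset $L$ and output multiset $L'$ is written $L\to L'$.

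We write $m[\rho\rangle m'$ if firing $\rho\in T^*$ leads from $m$ to $m'$. The mirror image of $\rho$ then leads from $m'$ to $m$ in the *reverse net*, where $Pre$ and $Post$ are exchanged. A *subword* is obtained by deleting arbitrary letters. A *block* is a word $t^n$ with $n\ge0$. In a pure net, $Pre\le|C|$ and

$$t^n\text{ is fireable from }m\iff m\ge n\,Pre(\cdot,t)\iff m+nC(\cdot,t)\ge0.\tag{1}$$

Following [1], $Q_t$ is the set of markings of $Q$ that cannot leave $Q$ by firing $t$ only, and $Q_{t_1\cdots t_n}=(\cdots(Q_{t_1})\cdots)_{t_n}$. "Algorithm 1" always means that of [1]. It starts from the legal-marking set and replaces $Q$ by $Q_t$ as long as some $t$ has $Q_t\ne Q$. If it stops, its output is the admissible-marking set [1, Theorem 2].

A linear constraint $(\omega,k)$, with $\omega\in\mathbb N^P$, requires $\omega m\le k$. Let $W\in\mathbb N^{h\times P}$ have rows $\omega_1,\dots,\omega_h$. For $v\in\mathbb N^h$, the disjunction of the constraints $(\omega_i,v_i-1)$ defines

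$$\mathcal L_v=\{m\in\mathbb N^P\mid Wm\not\ge v\}.$$

A *witness* for $(m,v)$ is a sequence $\rho$ with $m[\rho\rangle m'$ and $Wm'\ge v$. It remains a witness if $m$ is increased. Let $\mathcal F$ be the set of pairs that have a witness. It is closed under addition, and the admissible-marking set is $\mathcal A_v=\{m\mid(m,v)\notin\mathcal F\}$.

Standard facts on rational polyhedra are taken from [9]. We also use the fact that the semilinear sets are the sets definable in Presburger arithmetic [10]. Constants in asymptotic notation may depend on $N$ and $W$.

## III. TRANSFORMATION SEQUENCES AND FIRING SEQUENCES

### A. Transformation Length

*Definition* 1: A sequence $\sigma\in T^*$ is *exact* for $v$ if $(\mathcal L_v)_\sigma=\mathcal A_v$. The *transformation length* $\ell(k)$ is the least length of a sequence that is exact for all $v$ with $\|v\|\le k$. Let $\beta(k)$ be the least $n$ such that every $(m,v)\in\mathcal F$ with $\|v\|\le k$ has a witness of at most $n$ blocks.

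Both functions are nondecreasing. Theorem 1 below shows that they are finite.

*Property* 1: A marking $m$ lies outside $Q_{t_1\cdots t_n}$ iff some word in $t_n^*\cdots t_1^*$ leads from $m$ to a marking outside $Q$. Consequently,

$$\beta(k)\le\ell(k)\le|T|\,\beta(k).$$

*Proof:* The first claim follows by induction on $n$ and gives the left inequality. It also shows that any concatenation of $\beta(k)$ words, each containing every transition, is exact whenever $\|v\|\le k$. ∎

Cycling through the transitions is therefore optimal up to the factor $|T|$. Moreover, $\ell$ is bounded iff one sequence is exact for all $v$.

### B. Short Subwords

The next lemma is Rackoff's argument [5], stated with the extra information needed here. A similar extraction is used in [11]. For $n,G\ge1$, put $R(n,G)=(2nGw)^{(3d)^d}$.

*Lemma* 1: Let $m[\rho\rangle m'$, and let a deterministic automaton with $n$ states read words over $T$. Then $\rho$ has a subword $\alpha$ of length at most $R(n,G)$, with $m[\alpha\rangle m''$, such that:

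1) $\alpha$ and $\rho$ lead the automaton to the same state; and

2) if $m''(p)<G$, then $m''(p)=m'(p)$, and $p$ holds fewer than $R(n,G)$ tokens throughout $\rho$.

*Proof:* Put $R_0=n$, $H_j=G+wR_{j-1}$ and $R_j=nH_j^j+R_{j-1}$. We prove the statement with the bound $R_j$ for the net restricted to any $j$ places and for any starting state. A factor between two equal pairs (state, marking) can always be deleted. This settles $j=0$, and also the case in which all $j$ places stay below $H_j$.

Otherwise write $\rho=\rho_1\rho_2$, where $\rho_1$ is the shortest prefix after which some place $p$ holds at least $H_j$ tokens. Deletions shorten $\rho_1$ to length at most $nH_j^j$. Apply the induction hypothesis to $\rho_2$, ignoring $p$. The resulting subword has length at most $R_{j-1}$, so $p$ does not block it and ends with at least $G$ tokens. The other places stay below $H_j\le R_j$ before $\rho_2$ starts, so they inherit 2).

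Finally, let $X=2nGw\ge R_0$. If $R_{j-1}\le X^e$ with $e\ge1$, then $R_j\le X^{j(e+1)+1}\le X^{3je}$. Hence $R_d\le R(n,G)$. ∎

*Theorem* 1: Let $N$ be any net, $k\ge1$, $\|v\|\le k$ and $H=k+wR(1,k)$. Every witness for $(m,v)$ has a subword of length at most $R(1,k)$ that is a witness for $(\min(m,H),v)$, where the minimum is entrywise. Hence $\ell(k)\le|T|R(1,k)$. Moreover, Algorithm 1 stops on $\mathcal L_v$ within $(H+1)^d$ iterations, whatever order is chosen.

*Proof:* Let the witness end in $m'$, and apply Lemma 1 with $n=1$ and $G=k$. The subword is fireable from $\min(m,H)$ and leads from there to a marking at least $\min(m',k)$. Since $W$ has nonnegative integer entries, $W\min(m',k)\ge v$.

The languages in Property 1 are closed under subwords. Thus $m\in(\mathcal L_v)_\sigma$ iff $\min(m,H)\in(\mathcal L_v)_\sigma$, for every $\sigma$. Each iteration therefore removes a marking of $\{0,\dots,H\}^P$. ∎

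### C. Decomposition of Firing Sequences

From here to the end of Section IV, $N$ is pure. Put $K=4w|T|$.

*Definition* 2: Let $\theta\ge1$ be an integer. A *$\theta$-ramp* from a marking $m$ to a marking $m'$ is a vector $x\in\mathbb N^T$ such that:

1) $m'=m+Cx$;

2) $m(p),m'(p)\ge K$ for every place $p$ adjacent to a transition in the support of $x$; and

3) $|C|x\le\theta m'$ or $|C|x\le\theta m$.

A *$\theta$-move* is a $\theta$-ramp or a firing sequence of length at most $\theta$.

*Lemma* 2: If $x$ is a $\theta$-ramp from $m$ to $m'$, then $m'$ is reachable from $m$ with $O(\theta\log(2+\|x\|))$ blocks.

*Proof:* Reversing the net if necessary, assume $|C|x\le\theta m'$. Put

$$s_0=\frac1{1+\|x\|},\qquad s_{i+1}=\min\Big\{1,\Big(1+\frac1{2\theta}\Big)s_i\Big\},\qquad x_i=\lfloor s_ix\rfloor .$$

Then $x_0=0$, and $x_i=x$ for some $i=O(\theta\log(2+\|x\|))$. Let $p$ be adjacent to the support of $x$. The number $(1-s_i)m(p)+s_im'(p)$ is at least $K$ and at least $s_im'(p)$. Hence

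$$(m+Cx_i)(p)\ge\tfrac12K+\tfrac12s_im'(p)-w|T|=\tfrac12s_im'(p)+w|T|.$$

The transitions counted by $x_{i+1}-x_i$ together consume from $p$ at most

$$(s_{i+1}-s_i)\,\theta m'(p)+w|T|\le\tfrac12s_im'(p)+w|T|$$

tokens. They can thus be fired from $m+Cx_i$ in $|T|$ blocks. ∎

The main technical step is a partial converse. A sequence with many blocks can be replaced by a *fixed* number of moves, at a polynomial cost in $\theta$.

*Lemma* 3: Let $r=2^{|T|+1}$. There is an integer $e\ge1$, depending only on $N$, with the following property. If $\tau\ge2$ and $m'$ is reachable from $m$ with at most $\tau$ blocks, then a chain of at most $r$ $\tau^e$-moves leads from $m$ to $m'$.

*Proof:* We prove the following by induction on $u$. There is $e_u$ such that, for all $B\ge2$ and all $U\subseteq T$ with $|U|=u$, if $m[\rho\rangle m'$ and $\rho$ has at most $B$ blocks and at most $B$ letters outside $U$, then at most $2^{u+1}$ $B^{e_u}$-moves lead from $m$ to $m'$. The lemma is the case $U=T$. For $u=0$, $\rho$ is itself a $B$-move.

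Let $u\ge1$, and put

$$R=R(B+1,K),\qquad E=w(|T|+3R),\qquad H=6B(E+K).$$

These numbers are polynomial in $B$. Write $\rho=\rho_1\rho_2$, where $\rho_1$ is the shortest prefix containing every transition of $U$ at least $H$ times, or $\rho_1=\rho$ if there is no such prefix. Some transition of $U$ occurs at most $H$ times in $\rho_1$.

Case 1: Some transition of $U$ occurs at most $H$ times in $\rho_2$. Apply the induction hypothesis to each of $\rho_1$ and $\rho_2$, with the respective transition removed from $U$ and with $B+H$ in place of $B$.

Case 2: Otherwise, both $\rho_1$ and $\rho_2$ contain every $t\in U$ at least $H$ times. Each then contains a block $t^n$ with $n\ge R$. Let $V$ be the set of places adjacent to $U$. By (1), every place of $V$ holds at least $R$ tokens at some moment of $\rho_1$ and at some moment of $\rho_2$.

Use Lemma 1 with $G=K$ and the automaton that counts the letters outside $U$ up to $B$. Apply it to $\rho_1$, and to the mirror image of $\rho_2$ in the reverse net. This gives subwords $\alpha$ of $\rho_1$ and $\gamma$ of $\rho_2$, of length at most $R$, that retain all letters outside $U$ and satisfy

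$$m[\alpha\rangle m_1,\qquad m_2[\gamma\rangle m',\qquad m_1,m_2\ge K\text{ on }V.$$

The vector $x=\vec\rho-\vec\alpha-\vec\gamma$ is nonnegative and supported in $U$, and $m_2=m_1+Cx$. It remains to split $x$ into two ramps.

Pad $\rho$ with empty blocks so that it has exactly $B$ blocks. Let $z$ be the average of the count vectors of the $B+1$ prefixes that end at block boundaries. Then $\mu=m+Cz$ is the average of the boundary markings. The absolute effect of a block on a place is at most the sum of its token counts before and after the block. Summing over the blocks gives

$$|C|\vec\rho\le2(B+1)\mu\le3B\mu.\tag{2}$$

In particular, $\mu\ge H/(3B)=2(E+K)$ on $V$.

Put $y=\min(\lfloor z\rfloor,x)$ and $\bar m=m_1+Cy$. Since $z\le\vec\rho$, we have $0\le z(t)-y(t)\le1+\vec\alpha(t)+\vec\gamma(t)$ for all $t$. Hence

$$\|\bar m-\mu\|=\|C(\vec\alpha+y-z)\|\le E.$$

Thus $\bar m\ge\mu/2\ge K$ on $V$. Outside $V$, we have $\bar m=m_1$ and $|C|x=0$. Now (2) gives $|C|x\le6B\bar m$. So $y$ is a $6B$-ramp from $m_1$ to $\bar m$, and $x-y$ is a $6B$-ramp from $\bar m$ to $m_2$. Together with $\alpha$ and $\gamma$, this makes $4\le2^{u+1}$ moves.

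In both cases the parameter of the moves is polynomial in $B$, so a suitable $e_u$ exists. ∎

## IV. CLASSIFICATION OF TRANSFORMATION LENGTHS

### A. One Sequence for All Right-hand Sides

*Definition* 3: Let $\mathcal K$ be the rational polyhedral cone of all real pairs $(m,v)\ge0$ for which some real $x\ge0$ satisfies

$$m+Cx\ge0,\qquad W(m+Cx)\ge v.\tag{3}$$

A rational point of $\mathcal K$ is *realizable* if a positive integer multiple of it lies in $\mathcal F$. The state equation is *exact up to scaling* if all rational points of $\mathcal K$ are realizable.

*Theorem* 2: Let $N$ be pure. If the state equation is exact up to scaling, then $\ell$ is bounded. Otherwise $\ell(k)=\Omega(\log k)$.

*Proof:* First, assume exactness up to scaling. By Gordan's lemma, the integer points of $\mathcal K$ are the sums $\sum_i\lambda_i(m_i,v_i)$, with $\lambda_i\in\mathbb N$, of finitely many integer generators. Choose $c\ge1$ such that each $c(m_i,v_i)$ has a witness $\rho_i$, and let $b$ be the total length of these witnesses. Repeat every letter of $\rho_i$ exactly $\lambda_i$ times and concatenate the results. By (1),

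$$c(m,v)\text{ has a witness of at most }b\text{ blocks for every integer point }(m,v)\in\mathcal K.\tag{4}$$

Now let $m[\rho\rangle m'$ with $Wm'\ge v$. Apply Lemma 1 with $G=1$ and the automaton that counts every transition modulo $c$. It gives $m[\alpha\rangle m''$, where $\alpha$ has length at most $R(c^{|T|},1)$ and $\vec\rho-\vec\alpha=cx$ with $x\in\mathbb N^T$.

Write $m''=a+cu$, where $u\in\mathbb N^P$ and the entries of $a$ lie in $\{0,\dots,c-1\}$. Then $m'=a+cu'$ with $u'=u+Cx$, and $m'\ge0$ forces $u'\ge0$. So $(u,Wu')$ is an integer point of $\mathcal K$. By (4), at most $b$ blocks lead from $m''$ to a marking whose image under $W$ is at least $Wa+cWu'=Wm'$. Hence $\beta(k)\le R(c^{|T|},1)+b$ for all $k$.

Next, let $(m,v)\in\mathcal K$ be rational and not realizable, so that $v\ne0$. After scaling, $m$, $v$ and a solution $x$ of (3) are integral. Put $a=Pre\cdot x$, and take any word $\rho$ with $\vec\rho=x$. For $j\ge1$, the word $\rho^j$ is a witness for $(jm+a,jv)$, because the marking after $i\le j$ copies is

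$$(j-i)m+i(m+Cx)+a\ge a.$$

This pair therefore has a witness in $t_1^*\cdots t_n^*$ for some $t_1,\dots,t_n$, where $n=\beta(j\|v\|)$. Minimize $\varepsilon$ over nonnegative variables $\varepsilon,\lambda_i,\mu_i,s$ subject to

$$\mu_0=m+\varepsilon a,\qquad\mu_i=\mu_{i-1}+\lambda_iC(\cdot,t_i)\quad(1\le i\le n),\qquad W\mu_n=v+s.$$

Dividing the witness by $j$ shows that the minimum is at most $1/j$. The minimum is not zero, since clearing the denominators of a rational solution with $\varepsilon=0$ would realize $(m,v)$ by (1).

The constraint matrix is integral and has $d(n+1)+h$ rows, whose Euclidean norms are bounded independently of $j$. By Hadamard's inequality, its minors are at most $D^{n+1}$ in absolute value, for a constant $D>1$. Cramer's rule at an optimal vertex gives $D^{-(n+1)}\le1/j$. Thus $\beta(j\|v\|)\ge\log_Dj-1$ for all $j$, and monotonicity completes the proof. ∎

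For one weight vector $\omega$, let $Y=\{y\in\mathbb R^P\mid y\ge\omega,\ yC\le0\}$. After normalization, the constraints that Moody and Antsaklis [2] substitute for $(\omega,k)$ have the form $ym<k+1$ with $y\in Y$.

*Corollary* 1: Let $N$ be pure. One sequence transforms every $(\omega,k)$ into its admissible-marking set iff there is an integer $c\ge1$ with the following property: for all $k\in\mathbb N$ and $m\in c\mathbb N^P$, the marking $m$ is admissible for $(\omega,k)$ exactly when $ym<k+1$ for some $y\in Y$.

*Proof:* Let $f(m)$ be the supremum of $\omega m'$ over the markings $m'$ reachable from $m$. Let $g(m)=\min_{y\in Y}ym$, with $g=\infty$ if $Y=\varnothing$. By linear programming duality, $\mathcal K=\{(m,v)\ge0\mid v\le g(m)\}$, and so $f\le g$. The stated property says that $f=\lfloor g\rfloor$ on $c\mathbb N^P$. It therefore makes every integer point of $\mathcal K$ realizable, and Theorem 2 applies.

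Conversely, if $\ell$ is bounded, then (4) holds with some multiplier $c_0$. Hence $f(c_0m)=g(c_0m)$ whenever $g(m)\in\mathbb N\cup\{\infty\}$. Take $c$ to be $c_0$ times a common denominator of the vertices of $Y$. ∎

### B. Gap Between Logarithmic and Polynomial Length

*Definition* 4: A family $(S_\theta)_{\theta\ge2}$ of subsets of $\mathbb N^n$ is *tame* if there is a constant $c$ such that each $S_\theta$ is defined by a Boolean combination of integer inequalities $az\le b$ and congruences modulo one integer $q\ge1$, where:

1) $\|a\|,|b|,q\le\theta^c$; and

2) at most $c$ distinct coefficient vectors $a$ occur in the inequalities.

The number of inequalities is not restricted. The next lemma follows these parameters through Cooper's quantifier elimination [12].

*Lemma* 4: Tame families are closed under Boolean operations and projection. In a tame family of nonempty subsets of $\mathbb N$, the least element of $S_\theta$ is at most $\theta^{O(1)}$.

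*Proof:* For Boolean operations, multiply the moduli. For projection, let $\varphi(z,u)$ be the defining formula, conjoined with $-u\le0$. If some integer $u$ satisfies it for a given $z$, take the least one. The congruences have the same truth values at $u$ and $u-q$. So some inequality $az+a_0u\le b$ with $a_0\ne0$ does not, and

$$a_0u=b+i-az\quad\text{for an integer }i\text{ with }|i|\le|a_0|q.\tag{5}$$

Hence $\exists u\,\varphi$ is the disjunction, over these inequalities and these $i$, of the statements that $a_0$ divides $b+i-az$ and that $\varphi$ holds at the quotient.

After denominators are cleared, an inequality $a'z+a_0'u\le b'$ has coefficient vector $\pm(a_0a'-a_0'a)$. There are at most $2(c+1)^2$ such vectors. All congruences can be taken modulo $q$ times the product of the distinct nonzero values $|a_0|$. All numbers remain polynomial in $\theta$. The last claim is (5) with $z$ absent. ∎

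*Theorem* 3: For every pure net $N$ and every $W\in\mathbb N^{h\times P}$, exactly one of the following holds:

(I) $\ell$ is bounded;

(II) $\ell(k)=\Theta(\log k)$;

(III) there are $c_1,c_2>0$ with $k^{c_1}\le\ell(k)\le k^{c_2}$ for all large $k$.

*Proof:* Let $\mathcal F_\theta$ consist of the pairs $(m,v)$ for which a chain of $r$ $\theta$-moves leads from $m$ to some $m'$ with $Wm'\ge v$. Empty moves are allowed. By Lemma 2, $\mathcal F_\theta\subseteq\mathcal F$.

The family $(\mathcal F_\theta)$ is tame. Indeed, reachability in at most $\theta$ firings is a disjunction of conditions "$m\ge a$ and $m'-m=b$" with $\|a\|,\|b\|\le w\theta$. Being a $\theta$-ramp is a fixed Boolean combination of inequalities in $(m,x,m')$, with $\theta$ as a coefficient. Since $r$ is fixed, a fixed number of applications of Lemma 4 yields $\mathcal F_\theta$.

Case 1: $\mathcal F_\theta=\mathcal F$ for some $\theta$. Fix this $\theta$. Consider the tuples $(m,v,\xi)$ in which $\xi$ lists the markings and ramp vectors of a chain for $(m,v)$. They form a semilinear set. Write such a tuple as a base vector plus a sum of periods, and delete the periods that vanish on the coordinates $(m,v)$. This shows that every $(m,v)\in\mathcal F$ has a chain with $\|\xi\|=O(1+\|m\|+\|v\|)$.

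By Theorem 1, only markings with $\|m\|\le k+wR(1,k)$ matter for $\beta(k)$. Lemma 2 then gives $\beta(k)=O(\log k)$. By Theorem 2, (I) or (II) holds.

Case 2: $\mathcal F_\theta\ne\mathcal F$ for all $\theta$. Let $S_\theta$ be the set of all $k$ for which there are $m,m',v,t$ with

$$\|v\|\le k,\qquad m[t\rangle m',\qquad(m,v)\notin\mathcal F_\theta,\qquad(m',v)\in\mathcal F_\theta.\tag{6}$$

A witness for a pair in $\mathcal F\setminus\mathcal F_\theta$ starts outside $\mathcal F_\theta$ and ends inside it, so $S_\theta\ne\varnothing$. By Lemma 4, the family $(S_\theta)$ is tame, and (6) has a solution with $k\le\theta^c$ for a fixed integer $c\ge1$.

Take $\theta=\tau^e$ with $\tau\ge2$. The pair $(m,v)$ in (6) lies in $\mathcal F$, but by Lemma 3 it has no witness of at most $\tau$ blocks. Thus $\beta(\tau^{ec})\ge\tau+1$. Taking $\tau=\lfloor k^{1/(ec)}\rfloor$ gives $\ell(k)\ge k^{1/(ec)}$ for all $k\ge2^{ec}$. Theorem 1 supplies the upper bound in (III). ∎

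*Remark:* The proof shows that (I) or (II) holds iff $\mathcal F=\mathcal F_\theta$ for some $\theta$. In these cases, one logic expression of linear inequalities and congruences in $(m,v)$ describes all the sets $\mathcal A_v$ at once.

### C. Recognition of the Three Cases

*Theorem* 4: Given a pure net and $W$, deciding whether $\ell$ is bounded is coNP-complete. Hardness holds for ordinary pure nets and a constraint on a single place.

*Proof:* First, we prove membership. The cone of nonnegative solutions $(m,v,x)$ of (3) is generated by integer vectors of polynomial bit size. Realizable points are closed under nonnegative rational combinations. By Theorem 2, $\ell$ is therefore unbounded iff (3) has a solution of polynomial size for which $(m,v)$ is not realizable.

To test realizability, add places $s_1,\dots,s_h$ and a transition $p\to\sum_iW(i,p)s_i$ for each $p\in P$. Use continuous semantics, where a transition may fire in any real amount that its input places supply. For a fixed order of transitions, the feasible amounts form a rational polyhedron, and the added transitions can be postponed to the end. By (1), the pair $(m,v)$ is thus realizable iff $\sum_iv_is_i$ is coverable from $m$. Continuous coverability is decidable in polynomial time [13].

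Next, we reduce from the tautology problem for a formula in disjunctive normal form with $n$ variables and nonempty terms. Take places $a$, $z$ and $P_i=\{x_i,\bar x_i,u_i\}$ for $1\le i\le n$. Let $\mathcal D$ consist of the terms, viewed as sets of literal places, and the singletons $\{u_i\}$. Add a place $q_D$ for each $D\in\mathcal D$. The transitions are

$$x_i+a\to u_i,\qquad\bar x_i+a\to u_i,\qquad u_1+\dots+u_n\to z,\qquad D\to q_D,\qquad q_D\to D+a.$$

The net is ordinary and pure. Let $\omega m=m(z)$.

Suppose that the formula is a tautology, and let $(m,v)$ be an integer point of $\mathcal K$. Every transition preserves

$$I_i(m)=m(z)+\sum_{p\in P_i}m(p)+\sum_{D\in\mathcal D}|D\cap P_i|\,m(q_D),$$

so $v\le I_i(m)$ for all $i$. Empty all places $q_D$. If $z$ has fewer than $v$ tokens, then every $P_i$ is marked. Either some $u_i$ is marked, or the marked literals contain a full assignment and hence a term. In both cases some $D\in\mathcal D$ is fully marked. Firing its two transitions in turn $n$ times puts $n$ tokens in $a$. We can then mark every $u_i$ and add a token to $z$. Repeating this shows that $(m,v)\in\mathcal F$. So $\ell$ is bounded.

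Suppose instead that some assignment falsifies the formula, and let $m$ put one token on each of its true literals. No multiple of $m$ enables a transition. However, $(m,1)\in\mathcal K$: use the transition of each true literal once, the transition into $z$ once, and both transitions of $D=\{u_1\}$ exactly $n$ times. So $\ell$ is unbounded. ∎

The next proof uses *sections*. A section is a projection of the intersection of a linear set with the reachability relation of a vector addition system with states. Sections effectively include the semilinear sets and the relation $a\le bc$ (weak multiplication [14]). They are effectively closed under product, union, intersection and projection. It is decidable whether a given section is semilinear [15, Section VIII], a result that goes back to Hauschildt [16].

*Theorem* 5: Given a pure net and $W$, the problem of whether (III) holds is decidable and EXPSPACE-hard.

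*Proof:* For $(m,v)\in\mathcal F$, let $\vartheta(m,v)$ be the least $\theta$ with $(m,v)\in\mathcal F_\theta$. Then (III) holds iff $\vartheta$ is unbounded. Put

$$X_i=\{(m,v,s)\mid(m,v)\in\mathcal F,\ \vartheta(m,v)\le s^i\},\qquad i=1,2.$$

Reachability in at most $\theta$ firings is a section in $(m,m',\theta)$, obtained by adding a counter that every firing decrements. Ramps are defined by semilinear conditions and unnegated conditions $a\le\theta b$. Hence $X_1$ and $X_2$ are effectively sections.

If $\vartheta$ is bounded, both are semilinear. Conversely, if both are semilinear, so is the set of values of $(\vartheta,\lceil\sqrt\vartheta\rceil)$. This set contains no infinite arithmetic progression, so it is finite. Two semilinearity tests therefore decide (III).

For hardness, recall that deciding whether $m_f$ is coverable from $m_0$ is EXPSPACE-hard [17]. Splitting transitions makes the given net pure. Add places $s,s',g,g',z$ and transitions

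$$s\to s',\quad s'\to s+z,\quad s\to m_0,\quad m_f\to g,\quad g\to2g',\quad g'\to g,\quad g\to z,$$

and let $\omega m=m(z)$.

Suppose that $m_f$ is not coverable. From the marking $s$, the place $g$ is never marked. Then $z$ is unbounded but gains at most one token per block, so $\ell(k)\ge k$.

Suppose that $m_f$ is coverable, and consider any marking. If $g$ can be marked from it, then a bounded number of firings marks $g$ by Lemma 1, and $O(\log k)$ further blocks put $k$ tokens in $z$. Otherwise $s$, $s'$ and $g$ stay empty, and $z$ never changes. So $\ell(k)=O(\log k)$. ∎

### D. Arbitrary Orders of Transformation

The function $\ell$ concerns the best order. We now ask when every order is short. The *transition graph* has vertex set $T$ and an edge from $t$ to $t'$ if $t^\bullet\cap{}^\bullet t'\ne\varnothing$. A directed circuit without repeated vertices is *chordless* if its vertices span no other edge.

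*Theorem* 6: For a pure net, the following are equivalent:

1) One number bounds the iterations of Algorithm 1 for all orders and all downward-closed legal-marking sets, in particular for all disjunctions of linear constraints;

2) For each $\omega\in\mathbb N^P$, the number of iterations on $(\omega,k)$ is bounded independently of $k$ and of the order;

3) Every chordless circuit contains the support of a nonzero $x\ge0$ with $Cx\le0$.

For an ordinary pure net, 3) says that $t^\bullet\subseteq{}^\bullet t'$ whenever $t'$ follows $t$ on a chordless circuit.

*Proof:* Clearly 1) implies 2).

Assume 3). Consider the subnet with transitions $U\subseteq T$, and let $W$ be the identity matrix. For a rational point $(m,v)$ of its cone, choose a rational solution $x$ of (3) with minimal support. If this support contained a circuit, it would contain a chordless one. Subtracting a suitable multiple of the vector given by 3) would then shrink the support without decreasing $Cx$. So the support is acyclic.

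Clear denominators and fire the support in topological order, one block per transition. Each place receives all its tokens before losing any, so this sequence is fireable. By Theorem 2, there is thus $b\ge1$ such that, in every subnet, every coverable marking can be covered with $b$ blocks.

If $Q$ is downward closed, so is every $Q_\sigma$. Let $\sigma\in U^*$ consist of $b$ factors that each contain all of $U$. By Property 1, $Q_\sigma$ is then the admissible-marking set for the subnet, and no $t\in U$ changes it. Put $n_0=0$ and $n_u=b(n_{u-1}+1)$. By induction, at most $n_u$ consecutive iterations can use only $u$ transitions, since any $n_{u-1}+1$ consecutive ones among them use all $u$. This proves 1).

Now let a chordless circuit $U=\{t_1,\dots,t_n\}$ violate 3), with indices taken modulo $n$. By Farkas' lemma, some $\omega\in\mathbb N^P$ has $\omega C(\cdot,t)>0$ for all $t\in U$. An execution of Algorithm 1 in the subnet $U$ is the beginning of an execution in $N$. To refute 2), it therefore suffices, by Property 1 and Theorem 2, to find a non-realizable point for this subnet and $\omega$.

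Put $L_i=t_i^\bullet\cap{}^\bullet t_{i+1}$. As the circuit is chordless, no other transition of $U$ is adjacent to $L_i$. Let $p_i\in L_i$ minimize $Post(p,t_i)/Pre(p,t_{i+1})$, and call the minimum $\gamma_i$. Define

$$x_1=1,\qquad x_{i+1}=\gamma_ix_i\quad(1\le i<n),\qquad m=\max(-Cx,0),\qquad v=\omega(m+Cx).$$

Then $(m,v)\in\mathcal K$ and $v>\omega m$.

If $\prod_i\gamma_i\ge1$, then $m$ vanishes on every $L_i$. No multiple of $m$ enables a transition of $U$, so $(m,v)$ is not realizable.

If $\prod_i\gamma_i<1$, then $m+Cx$ vanishes at every $p_i$. Suppose that $\lambda(m,v)$ has a witness, with count vector $\lambda(x+\delta)$. Nonnegativity at $p_i$ gives $\delta_{i+1}\le\gamma_i\delta_i$ for all $i$, and hence $\delta\le0$. Since $\omega C\delta\ge0$, we get $\delta=0$. The witness is thus nonempty and leaves every $p_i$ empty. This is impossible, because its last transition marks one of them. So 2) implies 3).

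Finally, let the net be ordinary. A vector as in 3) satisfies $x_i\le x_{i+1}$ for all $i$, so it is constant and positive on the circuit. Every output place of $t_i$ must then be an input of a transition on the circuit, which can only be $t_{i+1}$. Conversely, if these inclusions hold, the indicator vector of the circuit satisfies 3). ∎

## V. EXAMPLES

By Theorem 6, acyclic nets belong to case (I). The following examples realize the other cases and show the role of purity.

**Example 1 (order $\log k$):** Take the transitions $p_1+p_2\to p_3+p_4$, $p_3\to p_1$ and $p_4\to p_1$, with $\omega m=m(p_1)$. Let $n$ be the number of tokens outside $p_2$. If $n=0$, nothing fires. Otherwise three blocks double $n$ or exhaust $p_2$, while one block at most doubles $n$. Hence $\ell(k)=\Theta(\log k)$, with the lower bound given by the marking $p_1+(k-1)p_2$.

**Example 2 (order $k^{1/j}$):** Let a *rule* $L\Rightarrow L'$ stand for two transitions $L\to q$ and $q\to L'$ with a private place $q$. The resulting net is pure. A *step* applies one rule $n$ times simultaneously and requires $nL\le m$. If a token in $q$ is counted as $L'$, every block gives at most one step. Conversely, once the private places are emptied, every step takes two blocks. It therefore suffices to count steps.

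For $j\ge1$, let $\omega m=m(z)$ and take the rules

$$a_i+x\Rightarrow a_i+a_{i+1},\qquad a_i\Rightarrow a_{i+1}\qquad(0\le i<j),$$

$$2a_j\Rightarrow a_j+z,\quad a_0+a_j\Rightarrow2z,\quad a_j\Rightarrow g,\quad g+x\Rightarrow2g,\quad2g\Rightarrow g+z.$$

All rules preserve the number of tokens. Let $(m,v)\in\mathcal F$ with $m(z)<v\le k$. Then $m$ has at least $v$ tokens, and one of them lies outside $x$ and $z$.

If $m$ has more than $v$ tokens, use only $v+1$ of them, including that one. Move the tokens of all $a_i$ to $g$, absorb $x$ by doubling, and halve $g$ down to one token. This puts $v$ tokens in $z$ in $O(\log k)$ steps.

If $m$ has exactly $v$ tokens, all must end in $z$. The last rule must be $a_0+a_j\Rightarrow2z$, and $g$ can never be emptied. So $m(a_0)\ge1$, $m(g)=0$, and at least two tokens lie outside $z$. Apply the rules $a_i+x\Rightarrow a_i+a_{i+1}$ in rounds, in increasing order of $i$ and with maximal multiplicity. While $x$ lasts, $a_j$ holds at least $\binom{n+j-1}{j}$ tokens after $n$ rounds. So $x$ is exhausted after $O(k^{1/j})$ rounds. Then keep one token in $a_0$, move the other tokens of all $a_i$ to $a_j$, halve $a_j$ down to one token, and finish.

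For the lower bound, take $m=a_0+(k-1)x$ and $v=k\ge2$. The procedure above shows that $(m,v)\in\mathcal F$, and no witness marks $g$. Let $n_i$ count the tokens in $a_0,\dots,a_i$. Then $n_0\le1$, and a step raises $n_i$ by at most $n_{i-1}$. Hence $n_i\le(\tau+1)^i$ during the first $\tau$ steps. Each step removes at most $n_{j-1}$ tokens from $x$, so a witness with $\tau$ steps satisfies $(\tau+1)^j\ge k-1$.

Thus $\ell(k)=\Theta(k^{1/j})$. In particular, the exponent $c_1$ in Theorem 3 cannot be chosen independently of the net.

**Example 3 (self-loops and order $\log^2k$):** The following net modifies the doubling system of Hopcroft and Pansiot [18]:

$$t_1:c_1\to c_2,\qquad t_2:c_2+u\to c_1,\qquad t_3:c_1+2x\to c_1+x'+2y,$$

$$t_4:x'\to x,\qquad t_5:c_2+y\to c_2+x.$$

Let $n=\omega m=m(x)+m(x')+m(y)$. Only $t_3$ changes $n$, and it adds one. We may assume that $t_3$ can eventually fire, so $n\ge2$.

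Suppose that $c_1$ and $c_2$ together hold at least two tokens. At most one firing makes both marked. Then three blocks, of $t_4$, $t_5$ and $t_3$, raise $n$ by $\lfloor n/2\rfloor$. So $O(\log k)$ blocks suffice.

Suppose that they hold one token, and call each maximal period with $c_1$ marked a *phase*. Let $a=m(x)+m(x')$ at the start of a phase, with $a\ge1$. In this phase $t_3$ fires at most $a-1$ times. This maximum is attainable with $O(\log(a+1))$ blocks. It requires at least $\log_2a$ blocks, since a block at most halves $m(x)+m(x')$.

Between phases, one block of $t_5$ restores $a=n$. Doing so, and firing $t_3$ maximally, maximizes $n$ after every phase. It also doubles $n-1$ in every phase after the first. Hence every attainable threshold $v\le k$ is attained with $O(\log k)$ phases and $O(\log^2k)$ blocks.

From $c_1+2x+ju$ there are at most $j+1$ phases. The threshold $2^{j+1}+1$ is attainable, but only if each phase $i=0,\dots,j$ starts with $a=2^i+1$ and fires $t_3$ maximally. This takes at least $j(j+1)/2$ blocks. Thus $\ell(k)=\Theta(\log^2k)$, which Theorem 3 excludes for pure nets.

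*Remark:* Examples 2 and 3 can be made ordinary. For each place $p$ with an arc of weight 2, add a copy $\tilde p$ with the same constraint weight and transitions $p\to\tilde p$ and $\tilde p\to p$. Then replace $2p$ by $p+\tilde p$. Each of the two nets simulates a block of the other with boundedly many blocks, so the order of $\ell$ is unchanged.

## VI. CONCLUSION

For pure nets and nonnegative weights, the number of transformation steps needed to reach the admissible-marking set is bounded, logarithmic or polynomial in the right-hand side. The state equation characterizes the first case, and the chordless circuits determine whether all orders are short on all constraints. These results count steps and do not bound the size of the intermediate expressions.

Three questions remain open. The first is whether case (III) always has order $k^{1/j}$ for an integer $j$. The second is the exact complexity of recognizing case (III). The third is which growth rates occur in nets with self-loops.
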